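# A Short Proof of Optimality in Adaptive Continuous-Time LQG Control of Controllable and Observable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** Duncan, Guo, and Pasik-Duncan constructed an adaptive control for a completely observed linear stochastic system with unknown constant matrices $A$ and $B$. Their control is almost surely optimal for an ergodic quadratic cost when $(A,B)$ is controllable and $(A,Q_1^{1/2})$ is observable, where $Q_1$ is the state weight. This paper gives a shorter proof for the same control under the same assumptions. The noise matrix is arbitrary and may be zero. One pathwise identity for the limit of the estimated models gives both stability and the value of the cost. Strong consistency then follows from a determinant inequality and the law of large numbers for independent normal variables.

**Index Terms—** Adaptive control, certainty equivalence, linear-quadratic-Gaussian, strong consistency, weighted least squares.

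## I. Introduction

The ergodic linear-quadratic-Gaussian (LQG) problem for a known system is solved by one algebraic Riccati equation. If the system matrices are unknown, it is natural to solve this equation for their current estimates. Three things must then be shown: the estimated models do not degenerate, the resulting feedback stabilizes the true system, and the estimates approach the true parameters.

The weighted least squares (WLS) algorithm of Bercu [1] is well suited to this task. Guo [6] proved in discrete time that its estimates converge whether or not the data are exciting. He also introduced a random search that keeps the estimated models controllable, using a modification of the estimates of the type in [12]. Gao [5] studied WLS in continuous time. Duncan, Guo, and Pasik-Duncan [4] combined these tools with a diminishing excitation (cf. [2]) and solved the continuous-time problem under controllability and observability. Their method has been extended to differential games [9], to stabilizable and detectable systems [11], and to discrete-time problems whose Riccati equation has a stabilizing solution [10].

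The continuous-time proofs in [4], [9], and [11] share one plan. Stability is obtained from a Lyapunov matrix that changes at every update of the estimates. Consistency is obtained from a stochastic equation for the joint state and control, a matrix inequality for their Gram matrix, and an estimate of a martingale remainder. A separate bound on the state at integer times is needed along the way. Optimality requires a further computation, which is omitted in [4] and carried out in [9] and [11].

In this paper the three theorems of [4] are proved by two observations.

1. The estimates converge, so the closed loop can be compared with a single random model, their limit. Itô's formula is applied to $XX^T$, and the Lyapunov matrix is chosen afterward, path by path. One choice gives stability and another gives the cost. No jumps at the update times occur.
2. The limiting estimation error lies in the range of the limit of the WLS matrix $P(t)$. Stability gives $\log\det P^{-1}(t)=O(\log t)$. If $P(t)$ did not tend to zero, the excitation would make this quantity grow like a power of $t$. To see this it suffices to test each unit interval in one direction that is known at the start of the interval, and the test variable is conditionally normal.

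The Gram matrix inequality, its martingale remainder, the bound at integer times, and the separate optimality computation are thereby removed. The properties of the random search that [4] imports from [6] are proved directly. Apart from textbook probability and linear algebra, the only result used without proof is the classical solvability and continuity of the Riccati equation.

Several ingredients are borrowed. Lemma 1 and its proof are the standard WLS argument [1], [4]–[6]. Lemma 2 is essentially due to [6] and [4], including the reason that its limiting polynomial is nonzero. Estimate (23) also appears in [4]. The log-determinant is a classical tool in least squares [7]. Lemma 4 is a small-ball estimate in the spirit of [14], and potential functions are a known way to bound smallest eigenvalues of random matrices (e.g., [15]). The contribution here is the shorter route to the theorems.

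Section II describes the controller and states the results. Stability is proved in Section III, and consistency and optimality in Section IV. Section V contains some remarks, and the Appendix proves Lemma 1.

## II. The Controller and the Main Results

### A. The LQG Problem

Consider the system
$$dX(t)=[AX(t)+BU(t)]\,dt+D\,dW(t),\qquad X(0)=X_0, \tag{1}$$
where $X(t)\in\mathbb R^n$, $U(t)\in\mathbb R^m$, $W$ is a standard Wiener process in $\mathbb R^p$, and $D$ is any $n\times p$ matrix. For symmetric $Q_1\ge0$ and $Q_2>0$ the cost is
$$J(U)=\limsup_{t\to\infty}\frac1t\int_0^t(X^TQ_1X+U^TQ_2U)\,ds. \tag{2}$$
An adapted control is *admissible* if
$$\limsup_{t\to\infty}\frac{\int_0^t|U|^2ds}{\int_0^t|X|^2ds}<\infty\quad\text{a.s.} \tag{3}$$
Here $|\cdot|$ is the Euclidean norm of a vector or matrix, and $\|\cdot\|$ is the operator norm. Two assumptions are in force throughout.

**A1)** $(A,B)$ is controllable.

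**A2)** $(A,Q_1^{1/2})$ is observable.

Let $\theta=[A\ \ B]^T$. For any model $\vartheta=[F\ \ G]^T$ of the same size, put
$$h(\vartheta)=\det\Big(\sum_{i=0}^{n-1}F^iGG^T(F^i)^T\Big)\det\Big(\sum_{i=0}^{n-1}(F^i)^TQ_1F^i\Big). \tag{4}$$
This is a nonnegative polynomial. It is positive exactly at the models that satisfy A1) and A2), so $h(\theta)>0$.

The following facts are classical [3], [8]. If $h(\vartheta)>0$, the equation
$$F^TR+RF-RGQ_2^{-1}G^TR+Q_1=0 \tag{5}$$
has a unique positive definite solution $R(\vartheta)$, which depends continuously on $\vartheta$. With $L(\vartheta)=-Q_2^{-1}G^TR(\vartheta)$, all eigenvalues of $\Phi(\vartheta)=F+GL(\vartheta)$ have negative real parts. In this notation (5) reads
$$\Phi^TR+R\Phi=-(Q_1+L^TQ_2L). \tag{6}$$
The minimal cost for the known system is $\operatorname{tr}(D^TR(\theta)D)$. As in [4], an adaptive control is called optimal if it attains this value almost surely.

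### B. Weighted Least Squares

Let $\varphi=[X^T\ \ U^T]^T$ and $q=n+m$, so that $dX=\theta^T\varphi\,dt+D\,dW$. Choose deterministic $P(0)>0$ and $\theta(0)$ with $h(\theta(0))>0$. The WLS estimates are defined by
$$d\theta(t)=a(t)P(t)\varphi(t)\,[dX^T(t)-\varphi^T(t)\theta(t)\,dt], \tag{7}$$
$$P^{-1}(t)=P^{-1}(0)+\int_0^ta\,\varphi\varphi^Tds, \tag{8}$$
$$a(t)=\frac1{f(r(t))},\qquad r(t)=\|P^{-1}(0)\|+\int_0^t|\varphi|^2ds. \tag{9}$$
The function $f\ge1$ is increasing on $\mathbb R_+$ and satisfies
$$f(x^2)=O(f(x))\ \text{ as }x\to\infty,\qquad\int_1^\infty\frac{dx}{xf(x)}<\infty. \tag{10}$$
Thus $a$ and $P$ are nonincreasing, $0<a\le1$, and $P(t)$ has a limit $P_\infty\ge0$.

For some $x_0>1$ and $C\geq 1$, iteration of the first condition in (10) gives $f(x_0^{2^j})\le C^jf(x_0)$. Hence, for some $\kappa$,
$$f(x)=O(\log^\kappa x). \tag{11}$$
Put $\ell(t)=\log\det P^{-1}(t)$. Differentiating the determinant and using $P^{-1}(t)\le r(t)I$ gives
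$$d\ell=a\,\varphi^TP\varphi\,dt,\qquad \ell(t)\le q\log r(t). \tag{12}$$

### C. Regularization of the Estimates

Let $\eta_1,\eta_2,\dots$ be independent and uniformly distributed on the closed unit ball $\mathbb B$ of some norm on the $q\times n$ matrices. Fix $\gamma>0$; the restriction $\gamma<\sqrt2-1$ in [4] is not needed. Put $h_k(x)=h(\theta(k)-P^{1/2}(k)x)$ and $\beta_0=0$, and for $k\ge1$ let
$$\beta_k=\begin{cases}\eta_k,&\text{if }h_k(\eta_k)\ge(1+\gamma)h_k(\beta_{k-1}),\\ \beta_{k-1},&\text{otherwise.}\end{cases} \tag{13}$$
The regularized estimate, used on $(k,k+1]$, is
$$\hat\theta_k=\theta(k)-P^{1/2}(k)\beta_k.$$
In both cases of (13),
$$h(\hat\theta_k)=h_k(\beta_k)\ge h_k(\eta_k)/(1+\gamma). \tag{14}$$

### D. The Main Results

Let $V$ be a standard Wiener process in $\mathbb R^m$, with $X_0$, $W$, $V$, and $(\eta_k)$ mutually independent. Let $\mathcal F_t$ be the completion of $\sigma(X_0,W(s),V(s),\eta_j;\ s\le t,\ j\le t)$. With $L_k=L(\hat\theta_k)$, the control is
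$$U(t)=L_kX(t)+v(t),\qquad v(t)=\gamma_k[V(t)-V(k)],\qquad t\in(k,k+1], \tag{15}$$
and $U(0)$ is any constant vector. The *lagged certainty equivalence control* has $\gamma_k=0$ for all $k$. The *excited control* $U^*$ has
$$\gamma_k^2=\frac{\log k}{\sqrt k},\qquad k\ge1, \tag{16}$$
with $\gamma_0$ any constant.

Both controls are well defined, by induction on $k$. Given $L_{k-1}$, equation (1) on $(k-1,k]$ is linear with $\mathcal F_{k-1}$-measurable coefficient matrices, and its solution determines $\theta(k)$ and $P(k)>0$. Then $h_k$ is a nonzero polynomial whose coefficients are independent of $\eta_k$. Its zero set is Lebesgue null, so (14) gives $h(\hat\theta_k)>0$ a.s., and $L_k$ exists.

**Theorem 1:** Let A1) and A2) hold. For either control, almost surely, $\hat\theta_k$ converges to a model $\hat\theta_\infty$ with $h(\hat\theta_\infty)>0$, and
$$\limsup_{t\to\infty}\frac1t\int_0^t(|X|^2+|U|^2)\,ds<\infty,\qquad J(U)=\operatorname{tr}(D^TR(\hat\theta_\infty)D). \tag{17}$$

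**Theorem 2:** Let A1) and A2) hold. For the excited control, $\hat\theta_k\to\theta$ a.s.

**Theorem 3:** Let A1) and A2) hold. The excited control is admissible, and
$$J(U^*)=\operatorname{tr}(D^TR(\theta)D)\quad\text{a.s.}$$

*Remark 1:* The proofs use only that $L_k$ is $\mathcal F_k$-measurable and tends to $L(\hat\theta_\infty)$. They therefore also apply if the gain in [4, (25)] is read with one more unit of lag.

## III. Proof of Theorem 1

In this section $U$ is either control. The symbols $O$ and $o$ refer to a fixed sample path outside a null set, and their constants may depend on the path. The strong law for a real continuous local martingale $M$ [13, Chs. IV and V] is used in the form
$$M(t)=o(\langle M\rangle_t)+O(1)\quad\text{a.s.} \tag{18}$$
More precisely, $M$ converges a.s. where $\langle M\rangle_\infty<\infty$, and $M(t)/\langle M\rangle_t\to0$ a.s. elsewhere.

**Lemma 1:** Almost surely, $P^{-1/2}(t)(\theta(t)-\theta)$ is bounded and $\theta(t)$ has a finite limit $\theta(\infty)$.

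This is proved in the Appendix. The next lemma describes the limiting model.

**Lemma 2:** Almost surely, $\hat\theta_k$ has a limit $\hat\theta_\infty$ with $h(\hat\theta_\infty)>0$, and for some matrix $Z$,
$$\hat\theta_\infty-\theta=P_\infty^{1/2}Z. \tag{19}$$

*Proof:* By Lemma 1, $h_k$ converges uniformly on $\mathbb B$ to the nonnegative polynomial $h_\infty(x)=h(\theta(\infty)-P_\infty^{1/2}x)$. If $x_*$ is a limit point of $P^{-1/2}(k)(\theta(k)-\theta)$, then $\theta(\infty)-\theta=P_\infty^{1/2}x_*$. Thus $h_\infty(x_*)=h(\theta)>0$, and the polynomial $h_\infty$ cannot vanish on all of $\mathbb B$.

Almost surely, $(\eta_k)$ visits each member of a countable base of $\mathbb B$, and hence every nonempty open subset, infinitely often. By (14),
$$\limsup_{k\to\infty}h_\infty(\beta_k)\ge\frac{\max_{\mathbb B}h_\infty}{1+\gamma}>0.$$
Choose $b>0$ below this upper limit and put $\varepsilon=\gamma b/(3+\gamma)$. Choose $k_0$ such that $h_\infty(\beta_{k_0})\ge b$ and $|h_k-h_\infty|\le\varepsilon$ on $\mathbb B$ for all $k\ge k_0$. If $k>k_0$, $h_\infty(\beta_{k-1})\ge b$, and $\beta_k\ne\beta_{k-1}$, then (13) gives
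$$h_\infty(\beta_k)\ge(1+\gamma)\big(h_\infty(\beta_{k-1})-\varepsilon\big)-\varepsilon\ge h_\infty(\beta_{k-1})+\varepsilon.$$
By induction, $h_\infty(\beta_k)$ stays at least $b$ after $k_0$ and gains at least $\varepsilon$ at each change of $\beta_k$. Since $h_\infty$ is bounded on $\mathbb B$, the sequence $\beta_k$ is eventually equal to some $\beta_\infty$. Hence $\hat\theta_k$ converges, $h(\hat\theta_\infty)=h_\infty(\beta_\infty)\ge b$, and (19) holds with $Z=x_*-\beta_\infty$. ∎

Write $\hat\theta_\infty=[A_\infty\ \ B_\infty]^T$, and let $R_\infty$, $L_\infty$, $\Phi_\infty$ be the values of $R$, $L$, $\Phi$ at this model. By continuity, $L_k\to L_\infty$.

The energy of the excitation is small. The variables $\xi_k=\int_k^{k+1}|V(s)-V(k)|^2ds$ are independent, identically distributed, and integrable, so $\sum_{k=1}^N\xi_k=O(N)$. Summation by parts gives $\sum_{k=1}^Nk^{-1/2}\xi_k=O(\sqrt N)$, and therefore
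$$\int_0^t|v|^2ds=O(\sqrt t\,\log t). \tag{20}$$
Put $\rho(t)=t+\int_0^t|X|^2ds$. From (15), (20), and $L_k\to L_\infty$,
$$\int_0^t|U-L_\infty X|^2ds=o(\rho(t)),\qquad r(t)=O(\rho(t)). \tag{21}$$

**Lemma 3:** Almost surely, for all symmetric matrices $K$ simultaneously,
$$X^T(t)KX(t)-\int_0^tX^T(\Phi_\infty^TK+K\Phi_\infty)X\,ds=t\operatorname{tr}(D^TKD)+o(\rho(t)). \tag{22}$$

*Proof:* Itô's formula gives
$$X(t)X^T(t)=X_0X_0^T+\int_0^t(\theta^T\varphi X^T+X\varphi^T\theta)\,ds+tDD^T+M(t)+M^T(t),$$
where $M(t)=\int_0^tX(D\,dW)^T$. Each entry of $M$ has quadratic variation $O(\rho(t))$, so $M(t)=o(\rho(t))$ by (18). The rest of the proof is pathwise, so it does not matter that $\Phi_\infty$ and $K$ may depend on the future.

By (19), the drift is $\theta^T\varphi=\Phi_\infty X+\delta$, where
$$\delta=B_\infty(U-L_\infty X)-Z^TP_\infty^{1/2}\varphi.$$
For $s\le t$ one has $P_\infty\le P(s)$ and $a(s)\ge a(t)$. Hence (11), (12), and (21) give
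$$\int_0^t|P_\infty^{1/2}\varphi|^2ds\le f(r(t))\,[\ell(t)-\ell(0)]=O(\log^{\kappa+1}\rho(t)). \tag{23}$$
Together with (21), this shows that $\int_0^t|\delta|^2ds=o(\rho(t))$. By the Cauchy–Schwarz inequality, $\int_0^t\delta X^Tds=o(\rho(t))$. Multiplying the Itô identity by $K$ and taking the trace gives (22). ∎

*Proof of Theorem 1:* Convergence is contained in Lemma 2. Since $\Phi_\infty$ is stable, there is $K>0$ with $\Phi_\infty^TK+K\Phi_\infty=-I$. For this $K$, (22) gives $\rho(t)\le O(t)+o(\rho(t))$. Thus $\rho(t)=O(t)$, and $r(t)=O(t)$ by (21). This is the first assertion of (17).

By (21) and the Cauchy–Schwarz inequality, replacing $U$ by $L_\infty X$ changes the integral in (2) by $o(t)$. So (22) with $K=R_\infty$, together with (6), gives
$$\frac1t\int_0^t(X^TQ_1X+U^TQ_2U)\,ds=\operatorname{tr}(D^TR_\infty D)-\frac{X^T(t)R_\infty X(t)}t+o(1).$$
The subtracted term is nonnegative. Its lower limit is zero, since otherwise $\rho(t)$ would grow at least quadratically. Taking the upper limit proves the second assertion. ∎

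## IV. Proof of Theorems 2 and 3

Now let $U=U^*$, and put $Y_k=\int_k^{k+1}\varphi(s)\,ds$. Consistency and admissibility both follow from the next lemma.

**Lemma 4:** Let $z_k\in\mathbb R^q$ be nonzero and $\mathcal F_k$-measurable for each $k$. Almost surely there is $c>0$ such that, for all large $N$, at least $N/7$ of the indices $k<N$ satisfy
$$(z_k^TY_k)^2\ge c\,\gamma_N^2|z_k|^2. \tag{24}$$

*Proof:* For an $m\times n$ matrix $H$, define
$$\psi_H(s)=\begin{bmatrix}I\\H\end{bmatrix}\int_0^se^{(A+BH)u}B\,du+\begin{bmatrix}0\\I\end{bmatrix},$$
$$\Psi_H(s)=\int_0^s\psi_H(u)\,du,\qquad\Gamma(H)=\int_0^1\Psi_H\Psi_H^T\,ds.$$
With $C_k=A+BL_k$, variation of constants in (1) and (15) gives, for $0<s\le1$,
$$\varphi(k+s)=\begin{bmatrix}I\\L_k\end{bmatrix}\Big(e^{C_ks}X(k)+\int_0^se^{C_k(s-u)}D\,dW(k+u)\Big)+\gamma_k\int_0^s\psi_{L_k}(s-u)\,dV(k+u).$$
The last term contributes $\gamma_k\int_0^1\Psi_{L_k}(1-u)\,dV(k+u)$ to $Y_k$. The increments of $W$ and $V$ after time $k$ are independent of each other and of $\mathcal F_k$. Hence, given $\mathcal F_k$, the vector $Y_k$ is normal with covariance at least $\gamma_k^2\Gamma(L_k)$.

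Every $\Gamma(H)$ is positive definite. Indeed, suppose that $w^T\Gamma(H)w=0$ with $w=(w_1,w_2)\in\mathbb R^n\times\mathbb R^m$. Then $w^T\psi_H(s)=0$ on $[0,1]$. Setting $s=0$ gives $w_2=0$. Differentiation then gives $w_1^Te^{(A+BH)s}B=0$ on $[0,1]$. Feedback preserves controllability, so $w_1=0$ by A1). Since $\Gamma$ is continuous and $(L_k)$ is bounded,
$$c=\inf_k\lambda_{\min}(\Gamma(L_k))>0\quad\text{a.s.}$$

For $k\ge8$, write $z_k^TY_k=\mu_k+\sigma_kg_k$, where $\mu_k$ and $\sigma_k>0$ are the mean and standard deviation of the conditional law given $\mathcal F_k$. Then $\sigma_k^2\ge c\gamma_k^2|z_k|^2$. An $\mathcal F_k$-measurable change of the sign of $z_k$ does not affect (24), so assume $\mu_k\ge0$.

Each $g_k$ is standard normal, independent of $\mathcal F_k$, and $\mathcal F_{k+1}$-measurable. The $g_k$ are therefore independent. Since $\Pr(g_k\ge1)>1/7$, the strong law of large numbers shows that, for all large $N$, at least $N/7$ of the indices $8\le k<N$ have $g_k\ge1$. For these indices $z_k^TY_k\ge\sigma_k$. This gives (24), because $\gamma_k^2$ decreases for $k\ge8$. ∎

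*Proof of Theorem 2:* By (19), it suffices to show that $P_\infty=0$. The Cauchy–Schwarz inequality gives $\int_k^{k+1}\varphi\varphi^Tds\ge Y_kY_k^T$. So for $k<N$,
$$P^{-1}(k+1)\ge P^{-1}(k)+a(N)Y_kY_k^T,$$
and taking determinants gives
$$\ell(k+1)-\ell(k)\ge\log\big(1+a(N)\,Y_k^TP(k)Y_k\big). \tag{25}$$
Fix $i\le q$ and let $z_k$ be the $i$th column of $P^{1/2}(k)$. Then
$$Y_k^TP(k)Y_k\ge(z_k^TY_k)^2,\qquad|z_k|^2=P_{ii}(k)\ge P_{ii}(N).$$
Sum (25) over $k<N$ and keep only the indices supplied by Lemma 4. For large $N$,
$$\frac N7\log\big(1+c\,a(N)\gamma_N^2P_{ii}(N)\big)\le\ell(N)-\ell(0)=O(\log N),$$
where the last bound follows from (12) and $r(N)=O(N)$. Hence $a(N)\gamma_N^2P_{ii}(N)=O(N^{-1}\log N)$. By (11) and (16),
$$P_{ii}(N)=O(N^{-1/2}\log^\kappa N). \tag{26}$$
The positive semidefinite matrix $P_\infty$ thus has zero diagonal, so it is zero. ∎

*Proof of Theorem 3:* Theorems 1 and 2 give the value of $J(U^*)$. The control is adapted by construction, so only (3) remains.

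Apply Lemma 4 with every $z_k$ equal to the first coordinate vector. Then $(z_k^TY_k)^2\le\int_k^{k+1}|X|^2ds$, and for large $N$,
$$\int_0^N|X|^2ds\ge\frac c7N\gamma_N^2=\frac c7\sqrt N\log N.$$
Comparison with (20), taking $N=\lfloor t\rfloor$, shows that $\int_0^t|v|^2ds=O(\int_0^t|X|^2ds)$. Since $(L_k)$ is bounded, (15) gives (3). ∎

## V. Concluding Remarks

The stability, consistency, and optimality theorems of [4] have been obtained for the original controller under A1) and A2). No condition on $D$ was used, so the conclusions, including admissibility, also hold for deterministic systems.

The excitation does not have to dominate a martingale remainder, and for this reason the schedule (16) has no special role. For $\gamma_k^2=k^{-\alpha}$ with $0<\alpha<1$, the same proof applies with $O(t^{1-\alpha})$ in (20) and $O(N^{\alpha-1}\log^{\kappa+1}N)$ in (26). Rates have not been optimized: (26) is weaker by one logarithm than an intermediate estimate in [4], whose theorems assert no rate. The weaker hypotheses of [10] and [11] call for a different regularization and are not treated here.

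## Appendix

*Proof of Lemma 1:* By (12), $a\le1/f(e^{\ell/q})$. The substitution $x=e^{\ell/q}$ and condition (10) give
$$\int_0^\infty a^2\varphi^TP\varphi\,dt=\int_0^\infty a\,d\ell\le q\int_{e^{\ell(0)/q}}^\infty\frac{dx}{xf(x)}<\infty. \tag{27}$$
By (8), $dP=-aP\varphi\varphi^TP\,dt$. Taking the trace gives
$$\int_0^\infty a|P\varphi|^2dt\le\operatorname{tr}P(0). \tag{28}$$

Put $\tilde\theta(t)=\theta(t)-\theta$ and $y=\tilde\theta^T\varphi$. Equation (7) becomes
$$d\tilde\theta=-aP\varphi\,y^Tdt+aP\varphi\,(D\,dW)^T. \tag{29}$$
For $S=\operatorname{tr}(\tilde\theta^TP^{-1}\tilde\theta)=|P^{-1/2}\tilde\theta|^2$, Itô's formula gives
$$S(t)+\int_0^ta|y|^2ds=S(0)+|D|^2\int_0^ta^2\varphi^TP\varphi\,ds+2\int_0^ta\,y^TD\,dW.$$
Since $a\le1$, the last term has quadratic variation at most $4|D|^2\int_0^ta|y|^2ds$. By (18) and (27), the right side is $O(1)+o(\int_0^ta|y|^2ds)$. Hence $\int_0^\infty a|y|^2ds<\infty$ and $S$ is bounded, which is the first assertion.

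The drift in (29) is now absolutely integrable on $[0,\infty)$, by (28) and the Cauchy–Schwarz inequality. The martingale part has bounded quadratic variation by (28), so it converges. Thus $\theta(t)$ converges almost surely. ∎
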